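\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{url}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\GO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pe}{\mathrel{+}=}
\newcommand{\mix}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Matrix multiplication with an increment-only output:\\
a nearly tight algebraic time--memory trade-off\\ for small memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
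\maketitle

\begin{abstract}
We study the operation $C\leftarrow C+A\times B$ on $n\times n$ matrices when
$A$ and $B$ are read-only, the entries of $C$ can only be incremented, and $S$
extra memory cells are available. Block schedules make about $n^3/\sqrt S$
accesses to the matrices, however fast the blocks are multiplied.
We show that a small memory can buy a speed-up of almost $S$ instead: for
every $\eps>0$ there is a (very small) $\delta>0$ such that, over any ring and
for $2\leq S\leq n^\delta$, $\GO{n^3/S^{1-\eps}}$ operations suffice, accesses
included. Conversely, every straight-line program over a field needs
$n^3/(10S)$ accesses. In the same range of $S$, the triangles of a graph given
by a read-only adjacency matrix can be counted deterministically in time
$\GO{n^3/S^{1-\eps}}$ with $\GO{S}$ words. The algorithm keeps symbols of a
locally decodable encoding of $A$ in memory and multiplies them by
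convolutions.
\end{abstract}

\section{Introduction}
The sub-cubic algorithms of Strassen~\cite{Strassen} and
Winograd~\cite{Winograd} save multiplications by storing intermediate results.
Their usual schedules allocate a quadratic amount of temporary
memory~\cite{Douglas,Huss}. Boyer, Dumas, Pernet and Zhou~\cite{BDPW} asked
whether this memory is intrinsic, and removed it for $C\leftarrow A\times B$ by
working in the part of $C$ that is still free. For the product with
accumulation and read-only inputs they gave a trade-off instead: with $S$ extra
cells, cut the matrices into blocks of order about $\sqrt S$, and use the fast
algorithm on the blocks only~\cite[section~7.2]{BDPW}. Later algorithms avoid
allocations by borrowing memory that is already in use and restoring it
afterwards~\cite{DG,MSW}. These, like the in-place algorithm of~\cite{BDPW},
still write to and read back from at least quadratically many cells.

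We ask how much speed can be obtained from $S$ such cells. The inputs are
read-only and $C$ only receives increments, so that no workspace is hidden in
the three matrices. This is the situation when $C$ is a remote accumulator, or
when $C$ is never stored because only a linear function of it is wanted, as in
triangle counting. With the exponent $\omega$ of matrix multiplication, the
block schedule gains a factor of about $S^{(3-\omega)/2}$ over the classical
algorithm. This would be $\sqrt S$ if $\omega=2$. The same square root
appears in the classical lower bounds of Hong and Kung~\cite{HK} and of
Abrahamson~\cite{Abr}, which concern neighbouring models.

In this paper we show that, for small memory, the right factor is essentially
$S$. For every $\eps>0$ there is a $\delta>0$ such that
\[
\GO{n^3/S^{1-\eps}}
\]
operations suffice over any ring, whenever $2\leq S\leq n^\delta$
(theorem~\ref{thm:main}). No straight-line program over a field can use fewer
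than $n^3/(10S)$ (theorem~\ref{thm:lower}). This determines the exponent of the
trade-off for such programs when $S\to\infty$ and $S=n^{o(1)}$, and it does not
depend on $\omega$. For larger memories $S=n^\sigma$, with any fixed
$0<\sigma<2$, we do not have a tight bound, but over a field we still improve
both the time and the number of accesses of the block schedule by a polynomial
factor (theorem~\ref{thm:large}). To our knowledge, no earlier algorithm made
$o(n^3/\sqrt S)$ accesses in this model.

Our concern is asymptotic complexity. The constant $\delta$ that we obtain is
exponentially small in $1/\eps$, and we make no claim of practicality. The
lower bound is about algebraic programs, not about programs that manipulate the
bits of the entries.

We fix the model in section~\ref{sec:model} and recall the known trade-offs in
section~\ref{sec:existing}. Section~\ref{sec:twisted} contains the main idea, a
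fast schedule for a twisted variant of the matrix product.
Section~\ref{sec:untwist} reduces the ordinary product to this variant. We
choose the parameters and treat triangle counting in
section~\ref{sec:tradeoff}, and we prove the lower bound in
section~\ref{sec:lower}. Table~\ref{tab:summary} collects the results.

\section{Model and notations}\label{sec:model}
Let $R$ be a ring with unit, not necessarily commutative. A \emph{program with
$S$ registers} is a fixed sequence of instructions acting on $S$ cells, each of
which holds one element of $R$ and is initially zero. With $\rho,\rho',\rho''$
denoting registers, the instructions are:
\begin{itemize}
\item loads: $\rho\leftarrow A[i,j]$ or $\rho\leftarrow B[j,k]$;
\item arithmetic: $\rho\leftarrow c$ for a constant $c$,
$\rho\leftarrow\rho'\pm\rho''$, or $\rho\leftarrow\rho'\times\rho''$;
\item increments: $C[i,k]\pe\rho$.
\end{itemize}
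The program computes $C\leftarrow C+A\times B$ if the increments sent to each
$C[i,k]$ add up to $(AB)[i,k]$, identically in the inputs. Its \emph{time} is
its number of instructions. Loads and increments are called \emph{accesses}.
Our algorithms use no constant other than $0$. In the lower bound we also allow
divisions.

We write $[\ell]=\{1,\dots,\ell\}$. The construction depends on two integers
$r,d\geq1$, and we set
\[
s=2^r,\qquad h=rd,\qquad G=\ZZ_s^d,\qquad N=|G|=2^h,\qquad \mu=2^dNh^2,
\]
where $\ZZ_s=\ZZ/s\ZZ$. Up to theorem~\ref{thm:param} included, the constants
hidden in our $\mathcal O$ estimates are absolute.

We use one external result, due to Cantor and Kaltofen~\cite{CK}: over any
ring, two polynomials of degree less than $m$ can be multiplied with
$\GO{m\log m\log\log m}$ additions, subtractions and multiplications.

\begin{lem}\label{lem:conv}
The convolution $(X*Y)[p]=\sum_{q\in G}X[p-q]\,Y[q]$ of two arrays
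$X,Y\in R^G$ can be computed, without modifying them, in time $\GO{\mu}$ with
$\GO{\mu}$ registers.
\end{lem}
\begin{proof}
Send $q\in\{0,\dots,s-1\}^d$ to the exponent $\sum_t q_t(2s)^{t-1}$. Two such
exponents add without carries in base $2s$. It thus suffices to multiply two
polynomials of degree less than $(2s)^d=2^dN\leq 4^h$, and to add up the
coefficients whose exponents have the same digits modulo $s$. We give each
intermediate value its own register.
\end{proof}

Finally, let $\Gamma_\ell$ be the set of bit arrays indexed by
$[\ell]\times\ZZ_s\times\ZZ_s$, with bitwise addition modulo 2 denoted by
$\oplus$. For $x,y\in\ZZ_s^\ell$ and $I\subseteq[\ell]$, the \emph{mask}
$e_I(x,y)\in\Gamma_\ell$ has its ones exactly at the positions $(t,x_t,y_t)$
with $t\in I$. It only depends on the coordinates of $x$ and $y$ in $I$.

\section{Existing trade-offs}\label{sec:existing}
\subsection{Block schedules}
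In our model, the schedule of~\cite[section~7.2]{BDPW} loads two blocks of
order $b=\Theta(\sqrt S)$, multiplies them in the registers and adds the result
to $C$. Over a field and for every $\nu>0$, some recursive bilinear algorithm
multiplies the blocks in time $\GO{b^{\omega+\nu}}$~\cite[chapter~15]{BCS}.
Executed depth first, it needs $\GO{b^2}$ registers. This gives
\begin{equation}\label{eq:block}
\GO{n^3/\sqrt S}\ \text{accesses}\qquad\text{and time}\qquad
\GO{n^3/S^{(3-\omega-\nu)/2}}.
\end{equation}
The exponent of $S$ in the time is about $0.096$ with Strassen-Winograd's
algorithm. It approaches $3/8$ with the bound $\omega\leq 9/4$ recently
announced over the complex numbers~\cite{OpenAI}, and it cannot exceed $1/2$.

One can also apply a fast formula on top of the blocks and recompute its
pre-additions from the inputs, as in~\cite{Huang}. This saves multiplications
but no accesses, since each block of $A$ must occur in at least $n/b$ of the
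block products.

\subsection{Lower bounds}
With a cache of size $S$, every schedule of the classical algorithm makes
$\Omega(n^3/\sqrt S)$ transfers~\cite{HK}. Strassen's algorithm makes
fewer~\cite{BDHS}, but it has to write intermediate results to the slow
memory~\cite{Carson}. Abrahamson~\cite{Abr} proved that, over a fixed finite
field, \emph{every} algorithm with $S$ bits of memory needs time
$\Omega(n^3/\sqrt S)$ if each output entry is written once. This remains true
for quantum algorithms~\cite{BKW}. Morrison Orozco, Sheffield and
Williams~\cite{MSW} observe that such bounds persist when the output is
accumulated in a constant number of sequential passes. Over $\FF_2$,
theorem~\ref{thm:main} will show that Abrahamson's bound fails when increments
may come in any order.

\subsection{Other ways of saving memory}
Dumas and Grenet~\cite{DG} make accumulating bilinear algorithms in place, by
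modifying and restoring the inputs and by reading $C$. In~\cite{MSW}, matrices
are multiplied and triangles are counted in time $n^{\omega+o(1)}$ with
logarithmic free memory and $n^{\omega+o(1)}$ borrowed memory. All these cells
count in our $S$. Without borrowed memory, Jabal Ameli, Mohrin and
Nederlof~\cite{JMN} count 6-cliques in time $\GO{n^{5.97}}$ and logarithmic
space. Theorem~\ref{thm:lower} rules out an algebraic analogue for the trace of
a product of three matrices.

\section{The twisted product}\label{sec:twisted}
In a product of blocks with $N$ entries, each loaded entry meets $\sqrt N$
stored ones. In a convolution of length $N$ it meets all $N$. We would like one
convolution to account for $N^2$ terms of the matrix product. In the schedule
below these terms involve $N^2$ different entries of $A$, which do not fit in
memory. We store $N$ linear combinations of entries instead, and arrange for
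the errors made by different convolutions to cancel in $C$.

This works directly for the following variant of the product. Let $Z$ be a
finite set. In this section, the rows of $A$, $B$, $C$ and the columns of $A$
are indexed by $G\times G$. The columns of $B$ and $C$ are indexed by
$\Gamma_d\times Z$. The \emph{twisted product} is the operation
\begin{equation}\label{eq:twisted}
C[(x,u),(\kappa,z)]\pe\sum_{y,v\in G}A[(x,u),(y,v)]\;
B\big[(y,v),(\kappa\oplus e_{[d]}(x,y),z)\big]
\end{equation}
for all $x,u\in G$, $\kappa\in\Gamma_d$ and $z\in Z$. Without the mask this
would be the ordinary product. Both have $N^4|\Gamma_d||Z|$ terms.

\subsection{Encoding the left operand}
For $\lambda\in\Gamma_d$, $a,b,x,y\in G$ and $I\subseteq[d]$, define
\begin{align}
U_\lambda(a,b)&=\sum_{x',y'\in G}\Big(\prod_{t=1}^d\lambda(t,x'_t,y'_t)\Big)
\,A[(x',y'+b),(y',x'-a)],\label{eq:U}\\
\chi^I_\lambda(x,y)&=\prod_{t\in I}\big(2\lambda(t,x_t,y_t)-1\big)\in\{-1,1\},
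\notag
\end{align}
where bits are read as integers. For fixed $a$ and $b$, the family
$(U_\lambda(a,b))_\lambda$ encodes $N^2$ entries of $A$ by the $d$-th tensor
power of the Hadamard code. Each of these entries can be recovered from $2^d$
symbols, starting from any position. This is the decoding rule of the
$2^d$-server private information retrieval scheme of Chor, Goldreich,
Kushilevitz and Sudan~\cite{CGKS}, written with signs so as to hold over any
ring.

\begin{lem}\label{lem:decode}
Let $x,u,y,v\in G$ and $\kappa\in\Gamma_d$, and put
$\lambda_I=\kappa\oplus e_I(x,y)$. Then
\[
A[(x,u),(y,v)]=\sum_{I\subseteq[d]}\chi^{[d]}_{\lambda_I}(x,y)\;
U_{\lambda_I}(x-v,u-y).
\]
\end{lem}
\begin{proof}
The arrays $\lambda_I$ agree with $\kappa$ outside the $d$ positions
$(t,x_t,y_t)$, and they take each of the $2^d$ possible values at these
positions once. After substituting~\eqref{eq:U} in the right-hand side, the
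term of index $(x',y')$ therefore has the coefficient
\[
\prod_{t=1}^d\ \sum_{\beta\in\{0,1\}}(2\beta-1)\,c_t(\beta),\qquad
c_t(\beta)=\begin{cases}\beta&\text{if }(x'_t,y'_t)=(x_t,y_t),\\
\kappa(t,x'_t,y'_t)&\text{otherwise.}\end{cases}
\]
The $t$-th factor is $1$ in the first case and $0$ in the second. Only
$(x',y')=(x,y)$ remains. With $a=x-v$ and $b=u-y$, its entry is
$A[(x,u),(y,v)]$.
\end{proof}

\subsection{The algorithm}
Lemma~\ref{lem:decode} splits each term of~\eqref{eq:twisted} into $2^d$
pieces, one for each $I$. The twist has been chosen so that the pieces with the
same $I$ and the same position $\lambda$ group into convolutions, along
directions that depend on $I$.

Given $I\subseteq[d]$, write $\bar I=[d]\setminus I$. For $p,f\in G$, let
$\mix pf\in G$ be the vector that agrees with $p$ on $I$ and with $f$ on
$\bar I$. The schedule is shown in algorithm~\ref{alg:twisted}. It has three
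temporaries $X,Y,P\in R^G$.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require $A$ and $B$, indexed as in~\eqref{eq:twisted}.
\Ensure $C$ is incremented by their twisted product.
\For{$I\subseteq[d]$, $\lambda\in\Gamma_d$ and $f,g\in G$}
\State $X[w]\gets U_\lambda\big(\mix{w}{f-g},\mix{f-g}{w}\big)$ for all $w\in G$
\label{line:X}
\For{$z\in Z$}
\State $Y[q]\gets\chi^{\bar I}_\lambda(f,q)\,
B\big[(\mix gq,\mix qg),(\lambda\oplus e_{\bar I}(f,q),z)\big]$ for all $q$
\State $P\gets X*Y$
\State $C\big[(\mix pf,\mix fp),(\lambda\oplus e_I(p,g),z)\big]\pe
\chi^I_\lambda(p,g)\,P[p]$ for all $p$
\EndFor
\EndFor
\end{algorithmic}
\caption{\texttt{TwMM}: twisted product by convolutions}\label{alg:twisted}
\end{algorithm}

In the next section, an entry of $B$ or $C$ will stand for a group of $\theta$
actual entries, so we include this parameter in the cost.

\begin{prop}\label{prop:twisted}
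Algorithm~\ref{alg:twisted} performs the operation~\eqref{eq:twisted}. Suppose
that $|Z|\geq N^2$, and that each access to $B$ or $C$ takes time $\GO{\theta}$
and $\GO{1}$ registers, with $\theta\geq1$. Then it uses $\GO{\mu}$ registers
and time $\GO{2^d\mu N^2\,\theta|\Gamma_d||Z|}$.
\end{prop}
\begin{proof}
Substitute lemma~\ref{lem:decode} in~\eqref{eq:twisted}. For fixed $I,x,y$, the
map $\kappa\mapsto\lambda=\kappa\oplus e_I(x,y)$ is a bijection of $\Gamma_d$,
and $\kappa\oplus e_{[d]}(x,y)=\lambda\oplus e_{\bar I}(x,y)$. Hence
\eqref{eq:twisted} amounts to performing, once for each
$(I,\lambda,z,x,u,y,v)$, the increment
\begin{multline}\label{eq:piece}
C\big[(x,u),(\lambda\oplus e_I(x,y),z)\big]\pe\\
\chi^{[d]}_\lambda(x,y)\;U_\lambda(x-v,u-y)\;
B\big[(y,v),(\lambda\oplus e_{\bar I}(x,y),z)\big].
\end{multline}
For fixed $I$, the formulas
\[
x=\mix pf,\qquad u=\mix fp,\qquad y=\mix gq,\qquad v=\mix qg
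\]
define a bijection $(p,q,f,g)\mapsto(x,u,y,v)$ of $G^4$. The pair $(x_t,y_t)$
equals $(p_t,g_t)$ for $t\in I$ and $(f_t,q_t)$ for $t\in\bar I$. Therefore
\begin{gather*}
e_I(x,y)=e_I(p,g),\qquad e_{\bar I}(x,y)=e_{\bar I}(f,q),\\
\chi^{[d]}_\lambda(x,y)=\chi^I_\lambda(p,g)\,\chi^{\bar I}_\lambda(f,q).
\end{gather*}
Moreover $x-v=\mix{p-q}{f-g}$ and $u-y=\mix{f-g}{p-q}$. So~\eqref{eq:piece}
adds $\chi^I_\lambda(p,g)\,X[p-q]\,Y[q]$ to the entry of $C$ that the algorithm
associates with $p$. This entry does not depend on $q$, and summing over $q$
gives exactly the increment made by the algorithm.

The outer loop has $2^d|\Gamma_d|N^2$ iterations. In each one,
line~\ref{line:X} forms $N$ sums of at most $N^2$ entries of $A$, in time
$\GO{N^3}$. The inner loop takes time $\GO{|Z|(\theta N+\mu)}$ by
lemma~\ref{lem:conv}. Since $N^2\leq|Z|$ and $N\leq\mu$, both costs are
$\GO{\theta\mu|Z|}$. Apart from the convolution, $3N+\GO{1}$ registers are
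used.
\end{proof}

For $\theta=1$ the time is $\GO{4^dh^2/N}$ per term of the twisted product.
When $s$ is large, this is a gain of almost $N$ for a memory of little more
than $N$.

\section{Removing the twist}\label{sec:untwist}
The sum of an ordinary product and a suitably twisted one involves the columns
of $B$ only through sums of pairs, and so it has half as many multiplications.
Thus an ordinary product is such a \emph{folded} product minus a twisted one.
We repeat this splitting until each term has either enough twists for
algorithm~\ref{alg:twisted}, or so many folds that the classical algorithm is
fast. Adding unwanted terms and removing them separately is in the spirit of
Pan's trilinear aggregation~\cite{Pan}. Abelian convolutions were used for
matrix multiplication in~\cite{CKSU}, there without a memory constraint.

Let $L=d+h$. In this section, the rows of $A$, $B$, $C$ and the columns of $A$
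are indexed by $\ZZ_s^L\times G$. The columns of $B$ and $C$ are indexed by
$K=\Gamma_L\times[N^2]$, on which masks act through the first component. So $A$
is $m_0\times m_0$, and $B$ and $C$ are $m_0\times n_0$, with
\begin{equation}\label{eq:sizes}
m_0=s^LN\ \leq\ n_0=2^{s^2L}N^2\ \leq\ N^{2s^2+2}.
\end{equation}
The last inequality follows from $L\leq2h$.

\subsection{An expansion of the product}
For disjoint sets $D,H\subseteq[L]$, define the $m_0\times n_0$ matrix
$W_{D,H}$ by
\begin{equation}\label{eq:W}
W_{D,H}[(\xi,u),k]=\sum_{\eta\in\ZZ_s^L,\;v\in G}A[(\xi,u),(\eta,v)]
\sum_{E\subseteq H}B\big[(\eta,v),k\oplus e_{D\cup E}(\xi,\eta)\big].
\end{equation}
It is twisted along $D$ and folded along $H$.

\begin{lem}\label{lem:expand}
There is a set $\mathcal T$ of $\binom{d+h}{d}$ pairs $(D,H)$ of disjoint
subsets of $[L]$, each with $|D|=d$ or $|H|=h$, such that
\[
AB=\sum_{(D,H)\in\mathcal T}(-1)^{|D|}\,W_{D,H}.
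\]
\end{lem}
\begin{proof}
We have $W_{\emptyset,\emptyset}=AB$. If $t\notin D\cup H$, separating the
subsets of $H\cup\{t\}$ that contain $t$ from the others gives
\begin{equation}\label{eq:split}
W_{D,H}=W_{D,H\cup\{t\}}-W_{D\cup\{t\},H}.
\end{equation}
Start from $(\emptyset,\emptyset)$. As long as a term has $|D|<d$ and $|H|<h$,
expand it by~\eqref{eq:split} with $t=|D|+|H|+1\leq L$. Let $\mathcal T$ be the
set of leaves of this binary tree. A leaf has the sign $(-1)^{|D|}$. It
corresponds to a lattice path, traced by $(|D|,|H|)$, that stops on first
reaching $|D|=d$ or $|H|=h$. Prolonging the path straight to $(d,h)$ gives a
bijection with the $\binom{d+h}{d}$ monotone paths from $(0,0)$ to $(d,h)$.
\end{proof}

\subsection{Terms with many folds}
Suppose that $|H|=h$. For fixed $\xi$ and $\eta$, the masks $e_E(\xi,\eta)$
with $E\subseteq H$ form a group of order $2^h=N$. It splits $K$ into $n_0/N$
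orbits of size $N$. Algorithm~\ref{alg:folded} treats each orbit as a single
column.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require $A$, $B$ and disjoint $D,H\subseteq[L]$ with $|H|=h$.
\Ensure $C$ is incremented by $(-1)^{|D|}W_{D,H}$.
\For{$\xi,\eta\in\ZZ_s^L$ and each orbit $O$ of
$\{e_E(\xi,\eta):E\subseteq H\}$ in $K$}
\State $Y[v]\gets\sum_{k\in O}B[(\eta,v),k\oplus e_D(\xi,\eta)]$ for all
$v\in G$
\For{$u\in G$}
\State $\rho\gets(-1)^{|D|}\sum_{v\in G}A[(\xi,u),(\eta,v)]\,Y[v]$
\State $C[(\xi,u),k]\pe\rho$ for all $k\in O$
\EndFor
\EndFor
\end{algorithmic}
\caption{\texttt{FoldMM}: folded product}\label{alg:folded}
\end{algorithm}

\begin{prop}\label{prop:folded}
If $|H|=h$, algorithm~\ref{alg:folded} adds $(-1)^{|D|}W_{D,H}$ to $C$ with
$N+\GO{1}$ registers, in time $\GO{m_0^2n_0/N}$.
\end{prop}
\begin{proof}
Since $e_{D\cup E}=e_D\oplus e_E$, the inner sum of~\eqref{eq:W} equals $Y[v]$
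for every $k\in O$. This proves correctness. The outer loop has
$s^{2L}n_0/N=m_0^2n_0/N^3$ iterations, each of cost $\GO{N^2}$. The entries of
$A$ are used as they are loaded, so $Y$ is the only array to be stored.
\end{proof}

\subsection{Terms with many twists}
The remaining terms reduce to section~\ref{sec:twisted}. Their folds make each
access more expensive, but they divide the number of columns by the same
factor.

\begin{prop}\label{prop:manytwists}
If $|D|=d$, then $(-1)^{|D|}W_{D,H}$ can be added to $C$ with $\GO{\mu}$
registers, in time $\GO{2^d\mu\,m_0^2n_0/N^2}$.
\end{prop}
\begin{proof}
Identify $D$ with $[d]$. We split the terms of~\eqref{eq:W} according to the
coordinates of $\xi$ and $\eta$ outside $D$. There are
$s^{2(L-d)}=m_0^2/N^4$ choices. Fix one of them. Then $\xi$ and $\eta$ are
determined by their restrictions $x,y\in G$ to $D$.

Write a column index as $k=(\kappa,k')$, where $\kappa\in\Gamma_d$ consists of
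the bits at the positions $(t,\cdot,\cdot)$ with $t\in D$, and $k'$ is the
rest. The mask $e_D(\xi,\eta)$ adds $e_{[d]}(x,y)$ to $\kappa$ and fixes $k'$.
As $H$ is disjoint from $D$, the masks $e_E(\xi,\eta)$ with $E\subseteq H$ act
only on $k'$, and they do not depend on $x$ or $y$. Let $Z$ be the set of their
orbits on the values of $k'$. Each orbit has size $\theta=2^{|H|}$, so that
$\theta|\Gamma_d||Z|=n_0$. Also $|Z|\geq N^2$, because masks fix the component
in $[N^2]$. Put
\begin{align*}
A'[(x,u),(y,v)]&=A[(\xi,u),(\eta,v)],\\
B'[(y,v),(\kappa,z)]&=\sum_{k'\in z}B[(\eta,v),(\kappa,k')].
\end{align*}
For every $k'\in z$, the terms under consideration contribute
\[
\sum_{y,v\in G}A'[(x,u),(y,v)]\;B'\big[(y,v),(\kappa\oplus e_{[d]}(x,y),z)\big]
\]
to $W_{D,H}[(\xi,u),(\kappa,k')]$. This is the twisted product of $A'$ and
$B'$.

We run algorithm~\ref{alg:twisted} on $A'$ and $B'$ without storing them. An
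entry of $B'$ is recomputed from $\theta$ entries of $B$ whenever it is needed.
An increment at $((x,u),(\kappa,z))$ is multiplied by $(-1)^d$ and sent to the
$\theta$ entries $C[(\xi,u),(\kappa,k')]$ with $k'\in z$. By
proposition~\ref{prop:twisted} this takes time $\GO{2^d\mu N^2n_0}$. It remains
to multiply by the number $m_0^2/N^4$ of choices.
\end{proof}

\section{The resulting trade-offs}\label{sec:tradeoff}
\subsection{Small memory}
Let $A$, $B$ and $C$ now be $n\times n$. We cut the product into products of an
$m_0\times m_0$ tile by an $m_0\times n_0$ tile. At the borders, missing input
entries are read as zero and increments outside $C$ are dropped. For each
product of tiles, we add the terms of lemma~\ref{lem:expand} to $C$ one after
the other, reusing the same registers.

\begin{thm}\label{thm:param}
There is an absolute constant $c\geq1$ such that, over any ring, for all
$r,d\geq1$ and $n\geq N^{2s^2+2}$, this program computes
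$C\leftarrow C+A\times B$ with at most $c\,2^dh^2N$ registers, in time
\[
\GO{\binom{d+h}{d}\,4^dh^2\,\frac{n^3}{N}}.
\]
\end{thm}
\begin{proof}
By~\eqref{eq:sizes} we have $m_0\leq n_0\leq n$, so there are at most
$8n^3/(m_0^2n_0)$ products of tiles. Each has $\binom{d+h}{d}$ terms. By
propositions~\ref{prop:folded} and~\ref{prop:manytwists}, and since
$\mu=2^dNh^2$, each term takes $\GO{\mu}$ registers and time
$\GO{4^dh^2m_0^2n_0/N}$.
\end{proof}

For fixed $r$, the overhead grows with $d$ like $\GO{r}^d$, whereas the gain is
$N=(2^r)^d$. This yields our main result.

\begin{thm}\label{thm:main}
Over any ring, $C\leftarrow C+A\times B$ can be computed with read-only inputs,
an increment-only output and $S\geq2$ registers, within the following bounds.
\begin{enumerate}
\item For every $0<\eps<1$ there is a
$\delta=2^{-\mathcal O(\eps^{-1}\log(2/\eps))}$ such that, for
$S\leq n^\delta$, the time is $\GO{n^3/S^{1-\eps}}$.
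\item For every $a>0$ and $S\leq(\log n)^a$, the time is
$\GO{n^3(\log S)^{2a+5}/S}$.
\end{enumerate}
The constants in the time bounds depend only on $\eps$ and on $a$,
respectively.
\end{thm}
\begin{proof}
The classical algorithm takes two registers and time $\GO{n^3}$. We may
therefore assume that $S$, and hence $n$, exceeds any constant depending on
$\eps$ or $a$. We use the estimate
$\binom{d+h}{d}\leq(3(d+h)/d)^d=(3(r+1))^d$.

For the first bound, let $r$ be the least positive integer with
$s^\eps\geq96(r+1)$. Then $r=\GO{\eps^{-1}\log(2/\eps)}$. Put
$\delta=1/(2s^2+2)$, and let $d\geq1$ be the largest integer with
$2cr^2(4s)^d\leq S$. As $h^2=r^2d^2\leq2r^22^d$, the program of
theorem~\ref{thm:param} has at most $S$ registers. That theorem applies because
$N\leq S\leq n^\delta$. Up to a constant depending on $\eps$, its time divided
by $n^3$ is at most
\[
\left(\frac{24(r+1)}{s}\right)^d\leq\left(\frac{s^{\eps-1}}{4}\right)^d
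\leq\big((4s)^d\big)^{\eps-1}.
\]
By maximality of $d$ we have $(4s)^d>S/(8cr^2s)$, and the bound follows.

For the second bound, fix $d=\lfloor2a\rfloor+1$, and let $r\geq1$ be the
largest integer with $c\,2^dh^2N\leq S$. Then $r,h=\GO{\log S}$, and by
maximality $S=\GO{N\log^2S}$. Since $d>2a$,
\[
(2s^2+2)\log N=\GO{S^{2/d}\log S}=o(\log n).
\]
So theorem~\ref{thm:param} applies for large $n$. It gives the time
$\GO{n^3(\log S)^{d+4}/S}$, and $d+4\leq2a+5$.
\end{proof}

\subsection{Larger memory}
Commutativity was never used, so the entries may themselves be blocks. We can
thus replace the classical outer level of the block schedule by our algorithm.
This improves both bounds in~\eqref{eq:block} for every polynomial, truly
subquadratic memory.

\begin{thm}\label{thm:large}
Let $\FF$ be a field with matrix multiplication exponent $\omega$. For every
$0<\sigma<2$ there is a $\gamma>0$ such that, with $S=n^\sigma$, some program
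with $\GO{S}$ registers computes $C\leftarrow C+A\times B$ over $\FF$ with
\[
\GO{n^3/S^{1/2+\gamma}}\ \text{accesses}\qquad\text{and time}\qquad
\GO{n^3/S^{(3-\omega)/2+\gamma}}.
\]
\end{thm}
\begin{proof}
Take $\delta$ from theorem~\ref{thm:main} for $\eps=1/4$, and decrease it if
needed so that $\delta<\sigma$. Let $\beta=(\sigma-\delta)/(2-\delta)$, which
lies in $(0,1)$. Put $b=\lceil n^\beta\rceil$, $n'=\lceil n/b\rceil$ and
$S'=\lfloor (n')^\delta\rfloor$. Then $S'b^2=\Theta(S)$ and
$S'=\Theta(n^{\delta(1-\beta)})$.

Apply theorem~\ref{thm:main} to $n'\times n'$ matrices over the ring
$\FF^{b\times b}$, with $S'$ registers. Over $\FF$, this needs $\GO{S'b^2}$
registers. Each instruction becomes at most $b^2$ accesses and takes time
$\GO{b^{\omega+\nu}}$, for any fixed $\nu>0$. The number of accesses is
\[
\GO{\frac{n^3}{b\,(S')^{3/4}}}=\GO{\frac{n^3}{\sqrt S}\cdot\frac1{(S')^{1/4}}}.
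\]
Since $(3-\omega)/2\leq1/2$, the time is
\[
\GO{\frac{n^3\,b^{\nu}}{b^{3-\omega}(S')^{3/4}}}
=\GO{\frac{n^3}{S^{(3-\omega)/2}}\cdot\frac{b^\nu}{(S')^{1/4}}}.
\]
Choose $\nu=\delta(1-\beta)/8$ and $\gamma=\nu/\sigma$.
\end{proof}

\subsection{Traces and triangles}
Let $M$ be a third read-only $n\times n$ matrix. Replace each increment
$C[i,k]\pe\rho$ by a load of $M[k,i]$ and the addition of $\rho\times M[k,i]$
to an accumulator. With two more registers and the same number of accesses, the
program now computes $\tr(ABM)$. The bounds of theorems~\ref{thm:main}
and~\ref{thm:large} therefore hold for this trace, and here nothing is ever
written outside the registers.

\begin{cor}\label{cor:triangles}
For every $0<\eps<1$ there is a $\delta>0$ such that, for
$2\leq S\leq n^\delta$, the triangles of an $n$-vertex graph given by a
read-only adjacency matrix can be counted deterministically in time
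$\GO{n^3/S^{1-\eps}}$, on a RAM with $\GO{S}$ words of $\Theta(\log n)$ bits.
\end{cor}
\begin{proof}
If $A$ is the adjacency matrix, the number of triangles is $\tr(A^3)/6$. We
compute the trace modulo the least power of two exceeding $n^3$, by the first
part of theorem~\ref{thm:main} with $\eps/2$ in place of $\eps$.

The program is generated as it runs. All loop counters and matrix indices have
$\GO{\log n}$ bits. The tree of lemma~\ref{lem:expand} is traversed depth
first, and an orbit is represented by its element whose flipped bits are all
zero. Each address, sign and coefficient in~\eqref{eq:U} is then obtained with
$\GO{L}=\GO{\log S}$ word operations. The convolutions only need the index
computations of fast Fourier transforms on arrays of length $\GO{S}$. The time
is thus multiplied by $(\log S)^{\GO{1}}=\GO{S^{\eps/2}}$, and the memory
remains $\GO{S}$ words.
\end{proof}

\section{A nearly matching lower bound}\label{sec:lower}
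We now show that $S$ registers never give a speed-up of more than $\GO{S}$.
Programs are over a field $\FF$. They may use arbitrary constants and divide by
nonzero rational functions, and they need not be bilinear. Correctness is an
identity of rational functions in the input entries. The proof adapts to
programs with few registers the method of Nechiporuk~\cite{Nech}, in the form
based on transcendence degrees that Kalorkoti~\cite{Kal} introduced for
arithmetic formulas.

\begin{thm}\label{thm:lower}
Over any field, a straight-line program with $S$ registers and read-only inputs
that computes $\tr(ABM)$, or that computes $C\leftarrow C+A\times B$ by
increments, loads entries of $A$ and $B$ at least $n^3/(10S)$ times.
\end{thm}
\begin{proof}
Let $\KK=\FF(A,B,M)$ and $\varphi=\tr(ABM)$. In both cases, $\varphi$ is a
linear combination of values taken by the registers, with coefficients that do
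not depend on $A$ or $B$.

Fix $j\in[n]$. Call \emph{active} the $2n$ variables in column $j$ of $A$ and
in row $j$ of $B$, and let $q$ be the number of loads of active variables.
These sets of variables are disjoint for different $j$, so it suffices to prove
that $q\geq n^2/(10S)$. Every active variable must be loaded, hence $q\geq2n$.
This settles the case $S>n/4$, and we assume $S\leq n/4$.

For $v\in\KK$, let the row vector $\nabla v$ and the matrix $\nabla^2v$ be its
formal gradient and Hessian with respect to the active variables. We have
\begin{equation}\label{eq:hess}
\frac{\partial^2\varphi}{\partial A[i,j]\,\partial B[j,k]}=M[k,i].
\end{equation}
Cut the program into $p=\lceil q/S\rceil$ consecutive segments, each with at
most $S$ active loads. Let $J_\ell\in\KK^{2S\times2n}$ be the following matrix.
Its first $S$ rows are the gradients of the register contents at the start of
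segment $\ell$. Its other rows are the gradients of the active variables loaded
in that segment, padded with zero rows.

We claim that every value $v$ held by a register during segment $\ell$
satisfies
\begin{equation}\label{eq:inv}
\nabla v\in\KK^{1\times2S}J_\ell\qquad\text{and}\qquad
\nabla^2v\in\sum_{\ell'\leq\ell}J_{\ell'}^{\mathsf T}\,\KK^{2S\times2S}\,
J_{\ell'}.
\end{equation}
Both right-hand sides are vector spaces over $\KK$. We argue by induction along
the program. For the contents at the start of the segment, the first property
holds by definition. The second is inherited from the previous segment, or is
trivial if $\ell=1$. A loaded variable or a constant has a zero Hessian, and
its gradient is zero or a row of $J_\ell$. Suppose finally that $v$ results
from an arithmetic operation on $v_1$ and $v_2$. Then $\nabla v$ is a
$\KK$-linear combination of $\nabla v_1$ and $\nabla v_2$. Likewise $\nabla^2v$
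is a $\KK$-linear combination of $\nabla^2v_1$, $\nabla^2v_2$ and the four
matrices $(\nabla v_a)^{\mathsf T}\nabla v_b$ with $a,b\in\{1,2\}$. These four
lie in $J_\ell^{\mathsf T}\KK^{2S\times2S}J_\ell$, which proves the claim.

By~\eqref{eq:inv}, the first $S$ rows of $J_{\ell+1}$ equal $\Phi_\ell J_\ell$
for some $\Phi_\ell\in\KK^{S\times2S}$, and
\[
\nabla^2\varphi=\sum_{\ell=1}^pJ_\ell^{\mathsf T}\,\Psi_\ell\,J_\ell
\]
for some $\Psi_\ell\in\KK^{2S\times2S}$. The matrix $J_1$ and the last $S$ rows
of every $J_\ell$ have entries in $\{0,1\}$. So all the entries of
$\nabla^2\varphi$ lie in the field generated over $\FF$ by the entries of the
$\Phi_\ell$ and $\Psi_\ell$, of which there are at most $6S^2p$.
By~\eqref{eq:hess}, this field contains the $n^2$ algebraically independent
entries of $M$. Hence
\[
n^2\leq6S^2p\leq6Sq+6S^2.
\]
As $6S^2\leq3n^2/8$, we get $q\geq5n^2/(48S)\geq n^2/(10S)$.
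\end{proof}

\section{Conclusion}
For the product with read-only inputs and an increment-only output, we raised
the speed-up obtained from $S\leq n^\delta$ registers to $S^{1-\eps}$, where
block schedules cannot exceed $\sqrt S$. Table~\ref{tab:summary} lists the
bounds.

\begin{table}[htb]
\small
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
& Memory & Accesses & Time\\
\hline
Classical & $\GO{1}$ & $n^3$ & $n^3$\\
Blocks~\cite{BDPW} & $S\leq n^2$ & $n^3/S^{1/2}$ &
$n^3/S^{(3-\omega-\nu)/2}$\\
\hline
Theorem~\ref{thm:large} & $S=n^\sigma$, $0<\sigma<2$ & $n^3/S^{1/2+\gamma}$ &
$n^3/S^{(3-\omega)/2+\gamma}$\\
Theorem~\ref{thm:main} & $S\leq n^\delta$ & $n^3/S^{1-\eps}$ &
$n^3/S^{1-\eps}$\\
Theorem~\ref{thm:main} & $S\leq(\log n)^a$ & $n^3(\log S)^{2a+5}/S$ &
$n^3(\log S)^{2a+5}/S$\\
\hline
Theorem~\ref{thm:lower} & any $S$ & $\geq n^3/(10S)$ & $\geq n^3/(10S)$\\
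\hline
\end{tabular}
\caption{Straight-line programs over a field for $C\leftarrow C+A\times B$ by
increments, and for $\tr(ABM)$. Upper bounds are up to constant factors.}
\label{tab:summary}
\end{center}
\end{table}

\begin{cor}
Over any field, if $S\to\infty$ and $S=n^{o(1)}$, the least time of a
straight-line program with $S$ registers and read-only inputs is
$n^3/S^{1\pm o(1)}$, both for $C\leftarrow C+A\times B$ by increments and for
$\tr(ABM)$.
\end{cor}
\begin{proof}
The lower bound is theorem~\ref{thm:lower}. For each fixed $\eps$, eventually
$S\leq n^\delta$ and the constant of theorem~\ref{thm:main} is less than
$S^\eps$. For the trace, apply that theorem with $S-2$ registers.
\end{proof}

We do not know whether the loss $S^\eps$ can be made subpolynomial for a fixed
polynomial memory $S=n^\sigma$, nor how large $S$ can be before the behaviour
$n^3/S$ ends. It cannot extend beyond $S=n^{3-\omega+o(1)}$. The very small
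value of our $\delta$ comes from the length $2^{s^2}$ of the Hadamard code. A
shorter code whose decoding rule still groups into convolutions would widen the
range.

\end{document}
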